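# The Price of Convergence: PageRank in Datalog over (Pre-) Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datalog° extends datalog to partially ordered pre-semirings (POPS), in order to support iterative computations such as PageRank. Abo Khamis, Ngo, Pichler, Suciu and Wang characterized the POPS with strict multiplication on which every program converges. We prove that, on unordered graphs, none of these POPS can be used to approximate PageRank, even with stratification and arbitrary aggregates between strata. For every such program and every $\delta>0$, there are arbitrarily large $n$-vertex graphs in which two vertices receive the same output, although their PageRanks differ by a factor $\Omega(n^{1-\delta})$. Up to $n^\delta$, this is the largest possible gap. The bound also holds without strictness, if the number of iterations is bounded independently of the input values. These two assumptions cannot both be dropped: we construct a non-strict POPS on which every program converges, and over which one linear rule, with non-recursive pre- and post-processing, computes PageRank exactly.

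## 1 Introduction

Data analysis often alternates between iteration and aggregation. Datalog guarantees that its iterations terminate, but it cannot aggregate. The language datalog° of Abo Khamis, Ngo, Pichler, Suciu and Wang [2] aims to offer both. Its relations take values in a *partially ordered pre-semiring*, or POPS, and its rules are sums of products. The main theorem of [2] identifies the POPS on which the naïve evaluation of every program terminates. It assumes that multiplication is *strict*, meaning that $x\cdot\bot=\bot$ for the least element $\bot$. Later work has determined the number of iterations over $p$-stable semirings up to a constant factor [6, 10].

These results do not say what can be computed under such a guarantee. PageRank is one of the tasks that motivate [2]. Its usual rule diverges over the non-negative reals, but this rules out only one rule over one POPS. The framework allows us to design a value space for the problem at hand, as is done for the $k$ shortest paths. It also allows us to chain several programs over different value spaces. One may therefore hope that a good encoding brings PageRank within the scope of the convergence theorem.

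In this paper we show that, on unordered graphs, no such encoding exists. In the worst case, the programs covered by the theorem estimate PageRank hardly better than a program that ignores the edges. We also show that termination itself is not the obstacle. Without strictness, there is a POPS that guarantees termination and supports exact PageRank. Both results concern the expressive power of datalog°, whose study was left open in [2, Sec. 9].

### 1.1 Overview of the Results

A *graph* $(V,E)$ is finite and directed, may have loops, and has an edge leaving every vertex. We write $n=|V|$. No order on $V$ is given.

Fix $\alpha\in(0,1)$. A surfer starts at a uniformly random vertex. At each step it stops with probability $1-\alpha$, and otherwise follows a uniformly random outgoing edge. The *PageRank* $\mathrm{PR}(v)$ is the probability that it stops at $v$. Writing $\deg$ for the out-degree, we have
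$$\mathrm{PR}(v)=\frac{1-\alpha}{n}\sum_{i\ge0}\alpha^i x_i(v),\qquad x_0(v)=1,\quad x_{i+1}(v)=\sum_{u:\,E(u,v)}\frac{x_i(u)}{\deg(u)}.\tag{1}$$

**Example 1.1.** The natural program is
$$T(X)\ \text{:-}\ U\oplus\bigoplus_Y\{T(Y)\otimes W(Y)\mid E(Y,X)\},\tag{2}$$
with $U=(1-\alpha)/n$ and $W(Y)=\alpha/\deg(Y)$. Over $\mathbb R_+$ it never terminates. Over the lifted reals $\mathbb R_\bot$, where $\bot$ is absorbing for both operations, it terminates, but it returns $\bot$ at every vertex reachable from a cycle.

Call a POPS *convergent* if every program over it converges. Call it *uniformly convergent* if, moreover, the number of iterations is bounded in terms of the program and the size of the domain. These are cases (iii) and (iv) of [2].

A *stratified program* is a sequence of datalog° programs, called *recursive strata*, and of non-recursive *aggregation steps*. Each stratum has its own POPS. An aggregation step may apply any function, computable or not, to a bag of earlier values (Sec. 2.2). A recursive stratum is *admissible* if it has one of the following types.

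- **(a)** Its POPS is strict and convergent.
- **(b)** Its POPS is uniformly convergent, but not necessarily strict.
- **(c)** Its POPS is arbitrary, it reads only the edge relation $E$, and it converges on every graph.

Type (a) covers exactly the POPS on which [2, Theorem 1.2] guarantees convergence. Type (b) covers, for example, all finite POPS. In type (c), other programs over the same POPS may diverge.

**Theorem 1.2.** *Fix $\alpha\in(0,1)$, $\delta>0$, and a stratified program whose recursive strata are admissible. There are arbitrarily large graphs with vertices $t_0,t_1$ such that every unary relation computed by the program has the same value at $t_0$ and at $t_1$, while*
$$\mathrm{PR}(t_1)=\Omega(1),\qquad \mathrm{PR}(t_0)=O(n^{\delta-1}).$$
*The constants depend only on $\alpha$, $\delta$ and the program.*

An estimate has *ratio* $\rho$ if it lies between $\mathrm{PR}(v)/\rho$ and $\rho\,\mathrm{PR}(v)$ at every vertex $v$. On these graphs the program must have $\rho^2=\Omega(n^{1-\delta})$. On the other hand, all PageRanks lie in $[(1-\alpha)/n,\,1]$, so the constant estimate $n^{-1/2}$ has ratio $O(\sqrt n)$. This determines the best exponent.

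**Corollary 1.3.** *A stratified program with admissible strata can estimate PageRank with ratio $O(n^{1/2})$, but not with ratio $O(n^{1/2-\delta})$ for any $\delta>0$.*

Our second result shows that strictness cannot be removed from (a), nor uniformity from (b), nor the restriction on the input from (c).

**Theorem 1.4.** *There is a convergent, non-strict POPS over which rule (2), preceded and followed by aggregation steps, computes PageRank exactly on every graph.*

The lower bound has to account for two kinds of recursion. Over a strict convergent POPS, cyclic recursion can run arbitrarily long, but it counts only up to a threshold. Acyclic recursion, as in the bill-of-material program of [2], counts exactly. Its depth is bounded only by the number of kinds of tuples that the program can tell apart, and each stratum may increase that number for the next one. We therefore build graphs in which long cycles are hidden behind majorities, in several nested levels. Each level is much longer than any acyclic recursion available before that level is uncovered.

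Types (b) and (c) need a further result, which holds over every POPS: repeating the monomials of a polynomial system never delays its convergence (Theorem 3.2).

### 1.2 Paper organization

Sec. 2 defines the language, and Sec. 3 proves the result on repeated monomials. Sec. 4 bounds what a single stratum can distinguish. We prove Theorem 1.2 in Sec. 5 and Theorem 1.4 in Sec. 6. Sec. 7 discusses related work, and Sec. 8 concludes.

## 2 Stratified Datalog°

### 2.1 POPS and Programs

We follow [2]. A POPS $(P,+,\cdot,0,1,\sqsubseteq)$ consists of two commutative monoids on $P$, where $\cdot$ distributes over $+$, and a partial order with a least element $\bot$, under which both operations are monotone. The element $0$ need not be absorbing. In rules we write the operations as $\oplus,\otimes$.

Every POPS satisfies $\bot+\bot=\bot$, because $\bot+\bot\sqsubseteq\bot+0$. If $P$ is convergent, then the program $x\ \text{:-}\ x\oplus1$ converges, so $\bot+p\cdot1=\bot+(p+1)\cdot1$ for some $p\ge1$. Here integer coefficients denote repeated sums. If $P$ is also strict, multiplying by $u$ gives
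$$\bot+pu=\bot+(p+1)u\qquad\text{for all }u\in P.\tag{3}$$

A datalog° program has one rule for each computed relation (IDB). The body of the rule for $T(\mathbf X)$ is a finite sum of *sum-products*
$$\bigoplus_{\mathbf Y}\{R_1(\mathbf Z_1)\otimes\cdots\otimes R_m(\mathbf Z_m)\mid\Phi(\mathbf X,\mathbf Y)\}.$$
Each $R_i$ is an IDB, a $P$-valued input relation (EDB), or a constant of $P$. Each $\mathbf Z_i$ consists of variables from $\mathbf X,\mathbf Y$. The *conditional* $\Phi$ is a first-order formula over equality and the Boolean EDBs. All variables range over $V$, and programs do not name individual vertices. The *width* of a program is the largest number of variables in a sum-product, including those quantified in $\Phi$, which we take to be distinct.

A *polynomial system* $f$ assigns to each of its finitely many variables $x$ a non-empty list $f_x$ of monomials $c\,y_1\cdots y_m$, with $c\in P$ and $m\ge0$. The list stands for its sum and may contain repetitions. The *grounding* of a program is the system with one variable for each ground IDB atom, and one monomial for each sum-product and each valuation that satisfies its conditional. We represent an empty sum by the single monomial $0$.

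The naïve algorithm computes $J^{(0)}=\bot$ and $J^{(t+1)}=f(J^{(t)})$. It *converges in $q$ steps* if $J^{(q)}=J^{(q+1)}$, and then $J^{(q)}$ is the output.

### 2.2 Stratification

A *relation* is a function from some power of $V$ to an arbitrary set. An *aggregation step* defines a new relation by
$$R(\mathbf X)=\varphi\big(\{\!\{\,(R_1(\mathbf Z_1),\dots,R_m(\mathbf Z_m))\mid \mathbf Y\in V^l\,\}\!\}\big).\tag{4}$$
Here $l\ge0$, each $R_i$ is an earlier relation or equality, and $\varphi$ is any function on finite bags. Sequences of such steps express first-order queries, grouping with any aggregate, arithmetic, comparisons, and all conversions between value spaces.

A *stratified program* starts from $E$ and applies a finite sequence of aggregation steps and recursive strata. The EDBs of a stratum, including those in its conditionals, may be any earlier relations with the right value sets.

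## 3 Multiplicities and Convergence

Repeating a monomial usually changes the least fixpoint of a system. We show that it cannot increase the number of iterations. In this section the POPS is arbitrary.

**Definition 3.1.** Let $\sim$ be a relation between the variables of two systems $f$ and $f'$. Monomials $c\,y_1\cdots y_m$ and $c\,y'_1\cdots y'_m$ *match* if $y_i\sim y_i'$ for all $i$. The relation is an *expansion* if the following hold whenever $x\sim x'$:

1. Some injection from the list $f_x$ to the list $f'_{x'}$ sends each monomial to a matching one.
2. Every monomial of $f'_{x'}$ matches some monomial of $f_x$.

**Theorem 3.2.** *Let $\sim$ be an expansion from $f$ to $f'$ that relates every variable of $f'$ to some variable of $f$. If $f$ converges in $q$ steps, then so does $f'$.*

*Proof.* We use derivation trees, as in [2, 5], but we keep the unfinished ones. A *$0$-tree* for $x$ is a single *open* leaf, whose yield is $\bot$. A *$(t+1)$-tree* for $x$ consists of an entry $c\,y_1\cdots y_m$ of $f_x$ and a $t$-tree for each $y_i$. Its yield is $c$ times the product of their yields. By distributivity, $J^{(t)}(x)$ is the sum of the yields of the $t$-trees for $x$.

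A tree is *finished* if it has no open leaf. Every $(q+1)$-tree truncates to a $q$-tree. A finished $q$-tree is the truncation of exactly one $(q+1)$-tree, which has the same yield. Hence
$$J^{(q)}(x)=F+O,\qquad J^{(q+1)}(x)=F+N.$$
Here $F$ sums over the finished $q$-trees, $O$ over the unfinished $q$-trees, and $N$ over the $(q+1)$-trees whose truncation is unfinished.

Let $x\sim x'$, and define $F',O',N'$ in the same way for $x'$. By induction on $t$, condition 1 injects the $t$-trees for $x$ into those for $x'$, preserving shapes and coefficients. Likewise, by condition 2, every $t$-tree for $x'$ has the shape and coefficients of some $t$-tree for $x$. Thus $F'=F+D$ for some $D$, while $O'$ and $N'$ arise from $O$ and $N$ by repeating summands.

Put $X=F+O=F+N$. It suffices to prove that $X+w=X$ for every summand $w$ of $O$ or of $N$, because then
$$F'+O'=D+X=F'+N'.$$

A summand $o$ of $O$ is a multiple of $\bot$. So $o+o=o$, and hence $X+o=X$. Consequently
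$$X+N=F+O+N=X+O=X.$$
If $w$ is a summand of $N$, the yield $o$ of the truncated tree satisfies $o\sqsubseteq w$. Therefore $X=X+o\sqsubseteq X+w$. Now list the summands of $N$ as $w_1,\dots,w_r$, in any order. Monotonicity gives
$$X\sqsubseteq X+w_1\sqsubseteq X+w_1+w_2\sqsubseteq\cdots\sqsubseteq X+N=X.$$
Thus $X+w_1=X$, and $w_1$ was arbitrary. ∎

## 4 What a Stratum Can Distinguish

**Definition 4.1.** A *tuple equivalence* is an equivalence $\approx$ on the finite tuples over $V$ with two properties. First, equivalent tuples have the same length and the same equalities between their entries. Second, $\mathbf a\approx\mathbf a'$ implies $(a_{i_1},\dots,a_{i_l})\approx(a'_{i_1},\dots,a'_{i_l})$ for every sequence of indices.

A relation is *$\approx$-invariant* if it has equal values on equivalent tuples. The equivalence is *$K$-extensible* if, whenever $\mathbf a\approx\mathbf a'$ have length less than $K$, for every $v$ there is a $v'$ with $\mathbf av\approx\mathbf a'v'$.

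To account for exact counting we use Hella's bijective game [8]. Let $\approx^0$ be $\approx$. Put $\mathbf a\approx^{L+1}\mathbf a'$ if there is a permutation $\beta$ of $V$ such that $\mathbf av\approx^L\mathbf a'\beta(v)$ for all $v$. In other words, in each round Duplicator offers a permutation and Spoiler picks a vertex, and Duplicator wins if the final tuples are related by $\approx$.

By induction, each $\approx^{L+1}$ is a tuple equivalence that refines $\approx^L$. If $\mathbf a\approx^{L+l}\mathbf a'$, then playing $l$ rounds gives a permutation $\beta$ of $V^l$ with $\mathbf a\mathbf y\approx^L\mathbf a'\beta(\mathbf y)$ for all $\mathbf y$. This matches the two bags in (4), and proves:

**Lemma 4.2.** *If the inputs of step (4) are $\approx^L$-invariant, then its output is $\approx^{L+l}$-invariant.*

The next lemma is the counterpart for recursion. The point is that $L$ depends neither on $|V|$ nor on the input values.

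**Lemma 4.3.** *Let $\Pi$ be a stratum of type (a) or (b). For all sufficiently large $K$ and every $C$, there is an $L$ with the following property. Suppose that $\approx$ is $K$-extensible, that it has at most $C$ classes of tuples of length at most $K$, and that the EDBs of $\Pi$ are $\approx$-invariant. Then the output of $\Pi$ is $\approx^L$-invariant.*

*Proof.* Let $\Pi$ have width $k$ and $s$ IDBs, and assume $K\ge k$. By extensibility and induction on formulas, the conditionals are $\approx$-invariant. Each iteration evaluates sums over at most $k$ variables, so the argument for Lemma 4.2 gives:
$$J^{(t)}\text{ is }\approx^{kt}\text{-invariant.}\tag{5}$$

Call ground atoms $T(\mathbf a)$ and $T(\mathbf a')$ *equivalent* if $\mathbf a\approx\mathbf a'$. There are at most $sC$ classes of atoms. A monomial of $T(\mathbf a)$ comes from a sum-product and a valuation $\mathbf a\mathbf y$. Its *kind* consists of that sum-product and the class of $\mathbf a\mathbf y$. The monomial representing an empty sum has a kind of its own.

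Monomials of the same kind have equal coefficients and, position by position, equivalent atoms. By extensibility, equivalent atoms have monomials of the same kinds.

**Type (b).** Define a system $f$ with one variable for each class of atoms. Its list has one monomial for each kind that occurs in that class, with atoms replaced by their classes. Relating each class to its members is an expansion from $f$ to the grounding of $\Pi$.

The number of variables of $f$, the number of its monomials, and their degrees are all bounded in terms of $\Pi$ and $C$. So, apart from its coefficients, $f$ is one of finitely many systems. Each of them is a datalog° program with nullary relations, whose EDBs are the coefficients. By uniform convergence, $f$ converges in $q$ steps for some $q$ that depends only on $\Pi$ and $C$. By Theorem 3.2 so does $\Pi$, and (5) lets us take $L=kq$.

**Type (a).** Take $p$ as in (3), and assume $K\ge(p+1)k$. Let $\mathbf a\approx\mathbf a'$. Given up to $p$ distinct valuations $\mathbf a\mathbf y_i$ of one kind, extend $\mathbf a$ by all the $\mathbf y_i$ at once. Extensibility yields equally many distinct valuations $\mathbf a'\mathbf y'_i$ of that kind. Thus, for equivalent atoms, the numbers of monomials of a given kind are equal or are both at least $p$.

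Put $\hat J^{(t)}=J^{(t)}+\bot$, and let $g$ be the grounding. Strictness gives $(u+\bot)v=uv+\bot$, so $\hat J^{(t+1)}=\bot+g(\hat J^{(t)})$. By (3), in this sum every multiplicity above $p$ may be replaced by $p$. It follows by induction that $\hat J^{(t)}$ is $\approx$-invariant for all $t$.

We now separate the recursive atoms from the others, as in [2, Sec. 5.4]. The *rank* of an atom $x$ is the supremum of the lengths $r$ of sequences $x=x_1,\dots,x_r$ in which $x_{i+1}$ occurs in $g_{x_i}$. Equivalent atoms have the same rank, since they have monomials of the same kinds.

- An atom of infinite rank has a monomial that contains an atom of infinite rank. By induction on $t$ and strictness, $J^{(t)}=\hat J^{(t)}$ on all such atoms. Their final values are therefore $\approx$-invariant.
- An atom of finite rank $r>1$ depends on an atom of rank $r-1$. So every finite rank is at most $sC$. An atom of rank $r$ has its final value after $r$ iterations, and by (5) these values are $\approx^{ksC}$-invariant.

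We take $L=ksC$. ∎

## 5 The Lower Bound

### 5.1 The Graphs

The construction has positive integer parameters $K,h,d$, lengths $\ell_1,\dots,\ell_h\ge K+1$, and sizes $\mu,Z\ge K$.

We define *blocks* $R_j^b$ and $M_j^b$, where $b\in\{0,1\}$ is the *value* of the block. Every block has an *entry* and an *exit*. To *attach* a block from $u$ to $w$ is to add a fresh copy of it, an edge from $u$ to its entry, and an edge from its exit to $w$.

- The *leaf* $R_0^b$ consists of an entry with a loop, and an exit. It has an edge from the entry to the exit iff $b=1$.
- The *majority block* $M_j^b$, for $0\le j<h$, has a new entry and a new exit. Its *children* are $\mu$ copies of $R_j^b$ and $K$ copies of $R_j^{1-b}$, all attached from the entry to the exit.
- The *reachability block* $R_j^b$, for $1\le j\le h$, has vertices $1,\dots,2\ell_j$, called *ports*. Port 1 is the entry and port 2 is the exit. Fix a permutation $\pi$ of the ports as follows. If $b=1$, it is a single cycle on which 1 and 2 are at distance $\ell_j$. If $b=0$, it has two cycles of length $\ell_j$, one through 1 and the other through 2. For every ordered pair $(u,w)$ of ports, including $u=w$, attach a child from $u$ to $w$. This child is $M_{j-1}^1$ if $\pi(u)=w$, and $M_{j-1}^0$ otherwise.

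Thus $\pi$ is recorded only in the values of the children.

The graph $G$ has a vertex $s$ and $Z$ *feeders*, each with a single edge to $s$. For each $b\in\{0,1\}$ it has a vertex $t_b$ with a loop, and a *chain* of $d$ copies of $R_h^b$, joined exit to entry:
$$s\to R_h^b\to R_h^b\to\cdots\to R_h^b\to t_b.$$
Edges enter a block only at its entry, and leave it only from its exit.

**Lemma 5.1.** *Fix $K,h,d,\ell_1,\dots,\ell_h$, put $Z=\mu^{h+d}$, and let $\mu\to\infty$. Then $\mathrm{PR}(t_1)=\Omega(1)$ and $\mathrm{PR}(t_0)=O(n^{-d/(h+d)})$.*

*Proof.* There are $O(\mu^h)$ vertices other than the feeders. So $n=\Theta(\mu^{h+d})$, and the surfer starts at a feeder with probability $1-O(\mu^{-d})$.

The only out-degrees that depend on $\mu$ are those of the entries of majority blocks. At the entry of $M_j^1$, at least half of the edges lead to a child of value 1. For $j\ge1$, the block $R_j^1$ can be crossed through $\ell_j$ children of value 1. By induction, the surfer crosses a block of value 1 with a probability that is bounded below by a positive constant independent of $\mu$. Hence $\mathrm{PR}(t_1)=\Omega(1)$.

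Call a step *bad* if it leads from the entry of some $M_j^0$ to a child of value 1. We claim that every crossing of a block of value 0 contains a bad step. The leaf $R_0^0$ cannot be crossed. A crossing of $M_j^0$ starts with a bad step or crosses a child of value 0. For $j\ge1$, a crossing of $R_j^0$ must leave the cycle of port 1, so it crosses a child of value 0. The claim follows by induction.

A walk from a feeder to $t_0$ therefore has at least $d$ bad steps. Given the past, each step is bad with probability at most $K/\mu$. The probability of $d$ bad steps is thus at most
$$\Big(\frac K\mu\Big)^d\sum_{1\le i_1<\dots<i_d}\alpha^{i_d}=\Big(\frac{\alpha K}{(1-\alpha)\mu}\Big)^d.$$
So $\mathrm{PR}(t_0)=O(\mu^{-d})$. ∎

### 5.2 A Sequence of Equivalences

Two blocks have the same *shape* if both are $R_j$-blocks or both are $M_j$-blocks, whatever their values. A *frame map* between them is a bijection that preserves the entry and the exit, and is built recursively as follows. For majority blocks, choose any bijection between the children. For reachability blocks, choose a permutation $\sigma$ of the ports that fixes 1 and 2, and pair child $(u,w)$ with child $(\sigma u,\sigma w)$. Then choose frame maps between the paired children.

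A frame map is *faithful* on a block if it preserves the values of all leaves in that block. Two blocks of the same shape and value are copies of each other. The *canonical map* that identifies the copies is a faithful frame map.

A *symmetry* of $G$ fixes $s$, permutes the feeders, and either keeps or exchanges the two chains, together with $t_0$ and $t_1$. It sends the $i$-th block of a chain to the $i$-th block of the image chain by a frame map. The symmetries form a group. They preserve all edges, except possibly those from the entry of a leaf to its exit.

A tuple *touches* a block if one of its entries lies in that block. For $0\le j\le h$, define:

> $\mathbf a\approx_j\mathbf a'$ iff some symmetry maps $\mathbf a$ to $\mathbf a'$ and is faithful on every $R_j$-block touched by $\mathbf a$.

These are tuple equivalences. The relation $E$ is $\approx_0$-invariant. Also $t_0\approx_h t_1$, since $t_0$ touches no block.

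**Lemma 5.2.** *Let $0\le j<h$.*

1. *The equivalence $\approx_j$ is $K$-extensible.*
2. *Its number of classes of tuples of length at most $K$ is bounded in terms of $K,h,d,\ell_1,\dots,\ell_j$ alone.*
3. *If $\ell_{j+1}>4^L$, then $\approx_{j+1}$ refines $\approx_j^L$.*

*Proof.* **Item 1.** Let $\gamma$ witness $\mathbf a\approx_j\mathbf a'$, where the tuples have length less than $K$, and let $v\in V$. We can answer with $\gamma(v)$, unless $v$ lies in an $R_j$-block $B$ that $\mathbf a$ does not touch.

In that case, the parent of $\gamma B$ has at least $K$ children with the value of $B$. One of them, $B'$, is not touched by $\mathbf a'$. Change $\gamma$ so that it maps $B$ to $B'$ canonically. If $B'\ne\gamma B$, also send the former preimage of $B'$ to the former image of $B$, by any frame map. The tuple $\mathbf a$ touches neither of the blocks on which $\gamma$ has changed. We answer with the new image of $v$.

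**Item 2.** Number the feeders, and number the children of each value in each majority block. Call $s,t_0,t_1$ and the first $K$ feeders *small*. Call a vertex in a chain small if, in descending through the blocks that contain it:

- in majority blocks we use only the first $K$ children of either value, and
- in $R_i$-blocks with $i>j$ we use only ports at most $2K+2$, whether as the vertex itself or as indices of a child.

The number of small vertices is bounded in terms of $K,h,d,\ell_1,\dots,\ell_j$. So it suffices to show that every tuple $\mathbf a$ of length at most $K$ is equivalent to a tuple of small vertices.

Keep the chains in place, and move the feeders in $\mathbf a$ among the first $K$. Define the rest of the symmetry from the top down. Suppose that a touched block $B$ is to be mapped to $B'$.

- If $B$ is an $R_i$-block with $i>j$, fix ports 1 and 2 and move the at most $2K$ ports used by $\mathbf a$ into $\{1,\dots,2K+2\}$.
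- If $B$ is an $R_i$-block with $1\le i\le j$, use the identity on the ports.
- If $B$ is a majority block, send its touched children to distinct children of $B'$ of the same values, among the first $K$ of each value. Extend this to a bijection, which we take to preserve values if $B$ and $B'$ have the same value.

Map each untouched block canonically if its image has the same value, and by any frame map otherwise. A touched $R_j$-block is a child of a majority block, so it is sent to a block of the same value. Below it, the rules preserve all values. Hence the symmetry is faithful on it, and the image of $\mathbf a$ is small.

**Item 3.** We start with the standard argument that a long cycle looks locally like two cycles [12, Ch. 4]. Let $\pi,\pi'$ be the permutations of two $R_{j+1}$-blocks. Two sequences of ports $(u_i)$ and $(u'_i)$ are *$r$-close* if
$$\pi^e(u_i)=u_{i'}\iff\pi'^e(u'_i)=u'_{i'}\qquad\text{for all }i,i'\text{ and }|e|\le r.$$
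The sequences $(1,2)$ and $(1,2)$ are $r$-close for every $r<\ell_{j+1}$.

Suppose that two sequences are $2r$-close, where $2r<\ell_{j+1}$. Setting $\sigma(\pi^eu_i)=\pi'^eu'_i$ for $|e|\le r$ defines a partial injection. Extend it to a permutation $\sigma$ of the ports. We claim that, for every port $u$, appending $u$ and $\sigma u$ leaves the sequences $r$-close. If $u$ lies in the original domain of $\sigma$, the conditions relating it to the earlier ports follow from $2r$-closeness. Otherwise, neither $u$ nor $\sigma u$ is within distance $r$ of an earlier port. The condition relating $u$ to itself holds because all cycles are longer than $r$.

Now let $\gamma$ witness $\mathbf a\approx_{j+1}\mathbf a'$. Call an $R_{j+1}$-block *free* if $\mathbf a$ does not touch it. For each free block $B$, Duplicator maintains sequences of ports of $B$ and of $\gamma B$, both starting with $(1,2)$. They are $4^i$-close when $i$ rounds remain.

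In each round, her permutation agrees with $\gamma$ outside the free blocks. It maps a free block $B$ to $\gamma B$ as follows. One application of the claim gives a bijection between the ports. Two applications give a bijection $(u,w)\mapsto(u',w')$ between pairs of ports. The extended sequences are at least $1$-close, so children $(u,w)$ and $(u',w')$ have the same value, and she maps the first to the second canonically. If Spoiler picks a port of $B$, she appends that port and its image. If he picks a vertex in child $(u,w)$, she appends $u,w$ and $u',w'$.

After $L$ rounds, the sequences for each free block define a partial injection on its ports. Extend it to a permutation, and then to a frame map $B\to\gamma B$ that is canonical on the children in which Spoiler has picked. Together with $\gamma$ outside the free blocks, this gives a symmetry that maps the first final tuple to the second. It is faithful on every touched $R_j$-block, because such a block lies either in a non-free $R_{j+1}$-block or in a picked child. So the final tuples are related by $\approx_j$. ∎

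### 5.3 Strata That Read Only the Graph

For type (c) we know nothing about the POPS. Instead, we compare $G$ with one small graph on which the stratum converges.

**Lemma 5.3.** *Let $\Pi$ be a stratum of type (c) and of width at most $K$. There is a $q$, depending only on $\Pi,K,h,d$, such that $\Pi$ converges on $G$ in $q$ steps.*

*Proof.* Let $G_0$ be the graph with $\mu=Z=K$ and all $\ell_j=K+1$. Suppose that $\Pi$ converges on $G_0$ in $q$ steps.

Define an *embedding* $G_0\to G$ in the same way as a symmetry that keeps the chains, but with injections in place of bijections, and require it to preserve the values of all leaves. Embeddings exist, because every $M_0$-block of $G$ has at least $K$ leaves of each value. Each embedding is an isomorphism onto an induced subgraph.

Let $e$ be an embedding, $\mathbf a$ a tuple in $G_0$ of length less than $K$, and $v$ a vertex of $G$. We claim that some embedding agrees with $e$ on $\mathbf a$ and has $v$ in its image.

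The tuple constrains $e$ on fewer than $K$ feeders, and on fewer than $K$ children of any majority block. It constrains at most $2K$ ports of any reachability block, counting ports 1 and 2. In $G_0$ there are $K$ feeders, $K$ children of each value, and $2K+2$ ports. So we can descend through the blocks that contain $v$, and assign an unconstrained preimage to each required port or child that has no constrained one. For a leaf we choose a preimage of the same value. A feeder $v$ is treated likewise. All the partial injections obtained extend to total ones, since $G$ has at least as many feeders, ports, children, and leaves of each value. This proves the claim.

Thus the pairs $(\mathbf a,e(\mathbf a))$ form a back-and-forth system up to length $K$, and embeddings preserve the conditionals of $\Pi$. Relate each atom $T(\mathbf a)$ to all atoms $T(e(\mathbf a))$. This is an expansion between the two groundings: $e$ supplies the injection in Definition 3.1, and the claim gives the second condition. The claim also shows that every atom over $G$ is related to an atom over $G_0$. Theorem 3.2 now applies. ∎

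### 5.4 Proof of Theorem 1.2

Let $h-1$ be the number of strata of type (a) or (b). Choose $d$ with $h/(h+d)\le\delta$. Choose $K$ large enough for Lemma 4.3 to apply to these strata, and for Lemma 5.3 to apply to the others.

By Lemma 5.3, each of the other strata can be replaced by a fixed number of aggregation steps without changing its output on $G$, whatever the remaining parameters are. So we may assume that the program has exactly $h-1$ recursive strata, all of type (a) or (b).

We choose $L_0,\ell_1,L_1,\ell_2,\dots,L_{h-1},\ell_h$ in this order. For $j=0,\dots,h-1$ we maintain the following statement, for all values of the parameters not yet chosen:

> All relations defined before recursive stratum $j+1$ (all relations, if $j=h-1$) are $\approx_j^{L_j}$-invariant.

For $j=0$, this follows from Lemma 4.2, because $E$ is $\approx_0$-invariant.

Given $L_j$, choose $\ell_{j+1}>\max(K,4^{L_j})$. By Lemma 5.2(3), the relations in question are $\approx_{j+1}$-invariant. Suppose that $j+1<h$. By Lemma 5.2(1,2), the equivalence $\approx_{j+1}$ is $K$-extensible, and its number of classes is bounded in terms of parameters already chosen. Apply Lemma 4.3 to stratum $j+1$, and Lemma 4.2 to the aggregation steps that follow it. This yields $L_{j+1}$.

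Once $\ell_h$ has been chosen, all relations are $\approx_h$-invariant, for all $\mu,Z\ge K$. Since $t_0\approx_ht_1$, every unary relation has the same value at these two vertices. Finally, put $Z=\mu^{h+d}$, let $\mu\to\infty$, and apply Lemma 5.1. ∎

### 5.5 Discussion

The theorem concerns multiplicative error. The first $m$ terms of (1) give additive error at most $\alpha^m$, and for fixed $m$ they need no recursion. For the same reason, the constant in $\mathrm{PR}(t_1)=\Omega(1)$ must depend on the program.

The absence of an order is also needed. Given a linear order on $V$, a program can use keys as iteration numbers, and compute the first $n$ terms of (1) by an acyclic recursion over $\mathbb R_\bot$. The theorem does not cover this setting, nor the interpreted functions on keys discussed in [2, Sec. 4.5].

## 6 A Convergent POPS That Computes PageRank

We now prove Theorem 1.4. The values will be truncated power series that carry their own precision, and whose coefficients may be unknown.

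### 6.1 The POPS

Let $Q=\mathbb R_+\cup\{?\}$, where $x+{?}={?}$ for all $x$, $0\cdot{?}=0$, and $x\cdot{?}={?}$ for $x\ne0$. This is a semiring, isomorphic to $[0,\infty]$. Its analogue over $\mathbb N$ appears in [2, Sec. 2.5.1]. Order $Q$ by placing $?$ below everything and leaving distinct numbers incomparable. Both operations are monotone.

For $1\le m<\infty$, let $A_m=Q[\varepsilon]/(\varepsilon^m)$. Let $A_\infty\subseteq Q[[\varepsilon]]$ consist of the constants in $\mathbb R_+$ and the single series
$$\bot={?}+{?}\,\varepsilon+{?}\,\varepsilon^2+\cdots.$$
This set is closed under both operations. Order each $A_m$ coefficientwise. For $m'\le m$, truncation $A_m\to A_{m'}$ is a monotone homomorphism.

Let $P$ be the disjoint union of all the $A_m$, including $A_\infty$. The elements of $A_m$ have *precision* $m$. To add or multiply two elements, first truncate both to the smaller of their precisions. Put $x\sqsubseteq y$ if the precision of $x$ is at least that of $y$, and the truncation of $x$ is coefficientwise below $y$.

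**Proposition 6.1.** *$P$ is a convergent, non-strict POPS.*

*Proof.* The identities are $0,1\in A_\infty$. Each pre-semiring axiom has the same variables on both sides. It can therefore be checked after truncating all arguments to their least precision, where it holds. Since truncations are monotone homomorphisms and compose, $\sqsubseteq$ is a partial order under which both operations are monotone. Its least element is $\bot$. Multiplication is not strict, because $0\cdot\bot=0$.

Along an ascending chain the precision never increases, so it is eventually constant. A chain in $A_m$ increases at most $m$ times for finite $m$, and a chain in $A_\infty$ increases at most once. Hence $P$ has no infinite strictly ascending chain. The naïve algorithm produces an ascending chain for each of finitely many atoms, so it terminates. ∎

### 6.2 The Program

*Proof of Theorem 1.4.* Use aggregation steps to compute $n$ and the out-degrees, and to define
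$$U=1\in A_{2n},\qquad W(u)=\varepsilon/\deg(u)\in A_{2n}.$$
Then run rule (2) over $P$. From the first iteration on, all values have precision $2n$.

Since $0\cdot{?}=0$, the coefficient of $\varepsilon^0$ in $J^{(t+1)}(v)$ is 1. For $i\ge1$, its coefficient of $\varepsilon^i$ is the sum, over the edges $(u,v)$, of the coefficient of $\varepsilon^{i-1}$ in $J^{(t)}(u)$ divided by $\deg(u)$. By induction, the coefficient of $\varepsilon^i$ equals $x_i(v)$ from iteration $i+1$ on. So the rule converges in $2n$ steps, to
$$T(v)=\sum_{i<2n}x_i(v)\,\varepsilon^i.$$

By the Cayley–Hamilton theorem, the infinite sequence $(x_i(v))_i$ satisfies a monic linear recurrence of order $n$. Two sequences with this property that agree on their first $2n$ terms are equal, because their difference satisfies a monic recurrence of order $2n$. Thus $T(v)$, whose precision gives $n$, determines the whole sequence, and hence $\mathrm{PR}(v)$ by (1). A final aggregation step, with $l=0$, applies this function to $T(v)$. ∎

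Only exactness requires the recurrence. With precision $m$, we may simply substitute $\alpha$ for $\varepsilon$ and multiply by $(1-\alpha)/n$. The relative error is then at most $n\alpha^m/(1-\alpha)$, so $m=O(\log n)$ suffices for any fixed ratio above 1.

## 7 Related Work

The convergence bounds of [2] over $p$-stable semirings are exponential in the number $N$ of ground atoms. Im, Moseley, Ngo and Pruhs [10] made them polynomial. Frisk et al. [6] proved the bound $(2p+2)N$, which is optimal up to a constant factor. These papers work with semirings, which suffices for studying the convergence of strict POPS. Theorems 1.2 and 1.4 show that, in stratified programs, non-strict convergent POPS can express queries that no strict convergent POPS can. Theorem 3.2 complements the known bounds: any of them may be applied to a smaller system of which the grounding is an expansion.

We know of no earlier inexpressibility result that covers all strict convergent POPS. The closest results treat weaker forms of recursion. Hella, Libkin, Nurmonen and Wong [9] proved locality for logics with arbitrary aggregates and no recursion. Mumick and Shmueli [13] showed that counting paths is beyond datalog with standard stratified aggregation. Datalog° does count the paths of an acyclic graph, over $\mathbb R_\bot$, and this ability is the main difficulty in our lower bound. Brinke, Grädel and Mrkonjić [3] proved that bijective games are sound for first-order logic over every semiring. They also showed that bounded counting games are sound when repeated sums and products stabilize. Lemma 4.3 combines the two kinds of counting in the presence of recursion.

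Several of our tools are classical. Bounding the number of stages of a Boolean fixpoint by the number of types of tuples goes back to Abiteboul and Vianu [1] and to Dawar, Lindell and Weinstein [4]. Kolaitis [11] used nested alternating gadgets to defeat a fixed number of strata of negation. The gluing of the semirings $A_m$ in Sec. 6 is a Płonka sum [14].

Other languages handle numerical iteration differently. Grohe, Standke, Steegmans and Van den Bussche [7] guarantee termination through an inflationary semantics on weighted structures. Skvortsov et al. [15] give programs such as PageRank a semantics in the limit. Our lower bound makes no claim about those languages.

## 8 Conclusions

On unordered graphs, the strict POPS on which datalog° always converges do not support any useful worst-case multiplicative estimate of PageRank. Stratification, arbitrary aggregates and arbitrary encodings do not change this. A convergent POPS that does better must be non-strict, and its number of iterations must depend on the input values. Sec. 6 shows that such a POPS exists.

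Two questions remain. Our hard graphs have large degrees, and we do not know the best ratio achievable on graphs of bounded degree. We have also used the POPS of Sec. 6 only for a linear rule, and it would be interesting to know which non-linear numerical recursions admit a similar treatment.
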